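# Limits of log log Adaptation in Minimax Hypothesis Testing for Besov Bodies and Classes of Continuous Functions

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G10; Secondary 62G20.

*Key words and phrases:* minimax hypothesis testing, adaptive testing, Besov bodies, modulus of continuity, price of adaptation.

## Abstract

A signal is observed in Gaussian white noise of level $\varepsilon\to0$, and we test whether it is zero. Spokoiny and Ingster showed that, for smoothness classes of power type in the main Gaussian regions, not knowing the class multiplies the critical radius by a power of $\log\log\varepsilon^{-1}$. We show that this law fails for classes that are not of power type, and we find what replaces it.

Let the alternative be separated from zero in $L_p$, $1\le p<\infty$, and let its normalized modulus of continuity be unknown. The worst-case price of adaptation has exact order $(\log\log\varepsilon^{-1})^{1/5}$ for $p\le5/2$ and $(\log\varepsilon^{-1})^{1/(4p)}$ for $p>5/2$.

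For Besov bodies with $p$ strictly between $2$ and $q$, we let the smoothness exponent vary from level to level in an interval. Under explicit restrictions that keep this interval in the Gaussian region, the price is a power of $\log\varepsilon^{-1}$ if and only if the interval crosses the surface $\{I=0\}$, which Ingster's theorems exclude, and the fine indices satisfy one inequality. We determine this power exactly. In both settings a single test, free of all smoothness parameters, attains the adaptive upper bounds.

## 1 Introduction

### 1.1 Minimax setting

We work with the sequence model
$$x_{\iota j}=v_{\iota j}+\xi_{\iota j},\qquad j\ge0,\quad 1\le\iota\le2^j,\tag{1.1}$$
where $v\in l_2$ and the $\xi_{\iota j}$ are independent standard Gaussian variables, and with the white noise model
$$dX(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in[0,1].\tag{1.2}$$
An orthonormal basis turns (1.2) into a sequence model in which $v$ is the sequence of coefficients of $f/\varepsilon$. The null hypothesis is that the signal is zero. We call $v_j=(v_{\iota j})_\iota$ the $j$-th *level* of $v$.

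Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Psi_\alpha$ be the set of randomized tests with first kind error $E_0\psi\le\alpha$. We say that $\psi$ *misses* $v$ if its second kind error $E_v(1-\psi)$ exceeds $\beta$. For a class $\mathcal F$ of signals and a distance $d$ from zero, put
$$\rho_\varepsilon(\psi,\mathcal F)=\sup\{d(v):\ v\in\mathcal F,\ \psi\text{ misses }v\},\qquad \rho^*_\varepsilon(\mathcal F)=\inf_{\psi\in\Psi_\alpha}\rho_\varepsilon(\psi,\mathcal F).$$
The second quantity is the *critical radius* of $\mathcal F$.

### 1.2 Alternatives of power and non-power type

Let $0<p,q,h,t\le\infty$, $r\in\mathbb R$ and $R>0$. For a positive sequence $a=(a_j)$, define a Besov body and a distance by
$$B(a)=\Big\{v\in l_2:\ \big\|(a_j\|v_j\|_q)_j\big\|_t\le R/\varepsilon\Big\},\qquad d(v)=\|(d_j(v))_j\|_h,\quad d_j(v)=\varepsilon2^{jr}\|v_j\|_p.$$

The power case $a_j=2^{js}$ was studied by Ingster and Suslina [9, 10]. They found two main regions $\Xi_{G_1},\Xi_{G_2}$ of parameters $(p,q,r,s)$ with Gaussian asymptotics. Least favorable signals are dense in the first region and sparse in the second. The regions meet along the surface $\{I=0\}$, where for $q<\infty$
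$$I=2(p-2)(qs+1/2)-2(q-2)(pr+1/2).$$

We allow the exponent to depend on the level. For $s_-\le s_+$ put
$$\mathcal A=\{a:\ a_0=1,\ \ 2^{s_-}\le a_{j+1}/a_j\le2^{s_+}\ \text{ for all }j\}.$$

The functional counterpart is classical. Let $\Omega$ be the set of continuous nondecreasing functions $\omega$ on $[0,1]$ such that $\omega(0)=0$, $\omega(1)=1$ and $\omega(x)/x$ is nonincreasing. It contains all normalized concave moduli of continuity. In the model (1.2) we take $d(f)=\|f\|_p$ and
$$H^\omega=\{f:\ |f(x)-f(y)|\le\omega(|x-y|)\ \text{ for all }x,y\}.$$
Write $\omega_j=\omega(2^{-j})$. Then $\omega_0=1$, $\omega_j/2\le\omega_{j+1}\le\omega_j$ and $\omega_j\to0$. Conversely, any such sequence defines an element of $\Omega$ by linear interpolation of $\log\omega$ in $\log x$.

In the notation for radii we write $a$ and $\omega$ in place of $B(a)$ and $H^\omega$.

### 1.3 Adaptive setting

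If the class is unknown, one test has to serve for all classes. The *price of adaptation* is
$$\Pi_\varepsilon(\mathcal A)=\inf_{\psi\in\Psi_\alpha}\ \sup_{a\in\mathcal A}\ \frac{\rho_\varepsilon(\psi,a)}{\rho^*_\varepsilon(a)},$$
and $\Pi_\varepsilon(\Omega)$ is defined in the same way.

Spokoiny [16, 17] discovered that an unknown power smoothness costs a power of $\log\log\varepsilon^{-1}$. Ingster [8], whose paper is our starting point, proved the same law when all of $p,q,r,s,h,t,R$ are unknown. There $(p,q,r,s)$ ranges over a compact subset of $\Xi_{G_1}\cup\Xi_{G_2}$ with nonempty interior that avoids $\{I=0\}$. For ellipsoids he also obtained sharp error asymptotics. Ji and Nussbaum [11] studied sharp adaptation for Sobolev ellipsoids further.

Ellipsoids with general semi-axes have been considered for Hilbert distances by Baraud [2], Marteau and Mathé [13], Schluttenhofer and Johannes [15], and Kotekal and Gao [12]. For semi-axes of polynomial decay, the adaptive factors in this theory are again iterated logarithms. The reason is that in a Hilbert norm a class affects the rate only through one cut-off level.

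These results suggest that the $\log\log$ law does not depend on the power form of the semi-axes. We show that it does. If the local exponent can pass between $\Xi_{G_1}$ and $\Xi_{G_2}$, the class can single out an arbitrary *set* of levels, and not knowing this set costs a power of $\log\varepsilon^{-1}$. We know of no earlier result of this kind for these classes.

## 2 Main results

Put $L=\log_2\varepsilon^{-1}$. The relations $\lesssim$ and $\asymp$ hold for all small $\varepsilon$, uniformly in $a\in\mathcal A$ or $\omega\in\Omega$. Their constants may depend on $\alpha,\beta,p,q,r,h,t,R,s_\pm$. Throughout, $\psi_\varepsilon\in\Psi_\alpha$ is the test of Section 4.1. It depends only on $\varepsilon$ and $\alpha$.

We begin with Besov bodies. Assume one of the following:

- **(A)** $2<p<q\le\infty$, $\ r>1/4-1/p$, $\ s_->r+1/p-1/q$;
- **(B)** $0<q<p<2$, $\ r>-1/(2p)$, $\ s_->pr/q$.

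Define $\theta\in(0,1)$ by $1/p=(1-\theta)/2+\theta/q$, and put
$$\mu=\frac{1-\theta}2,\qquad s^*=\frac{r+\mu/2}{\theta},\qquad g=\frac1h-\frac\theta t,\qquad \zeta=\min(\mu,g).$$
The value $s^*$ solves $I=0$. It exceeds the lower bound imposed on $s_-$, so the case $s_-<s^*<s_+$ occurs for every admissible $p,q,r$. Every $s\in[s_-,s_+]$ other than $s^*$ gives a point of $\Xi_{G_1}\cup\Xi_{G_2}$.

Let $e_0>e_1$ be the two numbers $1/(2q)$ and $1/q-1/4$. Put
$$b_j=\frac1{\varepsilon a_j},\qquad \mathcal J=\{j:\ 2^{je_1}\le b_j\le2^{je_0}\},\qquad c_j=\varepsilon^{1-\theta}\Big(\frac{2^{js^*}}{a_j}\Big)^{\theta},\qquad \bar\rho_\varepsilon(a)=\|(c_j)_{j\in\mathcal J}\|_\nu,$$
where $1/\nu=g-\zeta/2$ if $g>0$, and $\nu=\infty$ if $g\le0$. We call $\mathcal J$ the *window*.

**Theorem 1.** *Assume (A) or (B). Then:*

*1. $\rho^*_\varepsilon(a)\asymp\bar\rho_\varepsilon(a)$.*

*2. If $s_-<s^*<s_+$ and $g>0$, then*
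$$\Pi_\varepsilon(\mathcal A)\asymp(\log\varepsilon^{-1})^{\zeta/4}.$$

*3. In all other cases $\Pi_\varepsilon(\mathcal A)\lesssim(\log\log\varepsilon^{-1})^{1/4}$.*

*The test $\psi_\varepsilon$ attains the upper bounds in parts 2 and 3. On the power sequences $a_j=2^{js}$, $s\in[s_-,s_+]$, it always loses at most a factor of order $(\log\log\varepsilon^{-1})^{1/4}$.*

Next consider ellipsoids $\|(A_iv_i)_{i\ge1}\|_q\le R/\varepsilon$ with the distance $\varepsilon\|(i^rv_i)\|_p$. Let the unknown weights satisfy $A_1=1$ and $(i'/i)^{s_-}\le A_{i'}/A_i\le(i'/i)^{s_+}$ for $i'>i$. These quasi-norms are uniformly equivalent to the Besov ones with $a_j=A_{2^j}$, $h=p$, $t=q$, and then $g=\mu$. All our bounds are proved in terms of $\bar\rho_\varepsilon$, which does not involve $R$, so they carry over.

**Corollary 2.1.** *Assume (A) or (B), and let $s_-<s^*<s_+$. The price of adaptation for these ellipsoids has exact order*
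$$(\log\varepsilon^{-1})^{\frac{q-p}{4p(q-2)}},$$
*where the exponent is $1/(4p)$ for $q=\infty$.*

**Remark 2.1.** The local exponent need never be close to $s^*$. Every $a\in\mathcal A$ is within a factor $2^{s_+-s_-}$ of a sequence whose ratios take only the two values $2^{s_-}$ and $2^{s_+}$: use the smaller ratio whenever the new sequence is above $a$, and the larger one otherwise. The lower bound of Section 3.2.2 is unaffected by bounded factors. So switching between two exponents, each covered by [8], already destroys the $\log\log$ law.

We turn to the classes $H^\omega$. Here we put
$$\mathcal J=\{j:\ \varepsilon2^{j/4}\le\omega_j\le\varepsilon2^{j/2}\},\qquad c_j=\varepsilon^22^{j/2}\omega_j^{p-2},\qquad \bar\rho_\varepsilon(\omega)=\Big(\sum_{j\in\mathcal J}c_j^2\Big)^{1/(2p)}.$$

**Theorem 2.** *Let $1\le p<\infty$. Then:*

*1. $\rho^*_\varepsilon(\omega)\asymp\bar\rho_\varepsilon(\omega)$.*

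*2. The price of adaptation satisfies*
$$\Pi_\varepsilon(\Omega)\asymp\begin{cases}(\log\log\varepsilon^{-1})^{1/5},&1\le p\le5/2,\\[2pt](\log\varepsilon^{-1})^{1/(4p)},&5/2<p<\infty.\end{cases}$$

*The test $\psi_\varepsilon$, applied to the Haar coefficients, attains this order. For $p>5/2$ it loses at most a factor of order $(\log\log\varepsilon^{-1})^{1/(2p)}$ on the Hölder classes $\omega(x)=x^\sigma$, $0<\sigma\le1$.*

**Remark 2.2.** For Hölder classes with $p>2$, the equation $I=0$ reads $\sigma=\sigma^*:=1/(2(p-2))$. The local exponent of a modulus of continuity ranges over $[0,1]$. The value $\sigma^*$ is interior to this range exactly when $p>5/2$, which explains the threshold.

The worst class in Theorems 1 and 2 may depend on $\varepsilon$. Almost the whole loss also occurs on one fixed, regularly varying class.

**Theorem 3.** *Let $5/2<p<\infty$. Let $\psi'_\varepsilon\in\Psi_\alpha$ be any family of tests, and let $0<\lambda_\varepsilon=o(\Pi_\varepsilon(\Omega))$. Then there is $\omega\in\Omega$, regularly varying at zero with index $\sigma^*$, such that*
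$$\limsup_{\varepsilon\to0}\frac{\rho_\varepsilon(\psi'_\varepsilon,\omega)}{\lambda_\varepsilon\,\rho^*_\varepsilon(\omega)}=\infty.$$
*Under the assumptions of Theorem 1, part 2, the same holds for $\mathcal A$, with a sequence satisfying $a_{j+1}/a_j\to2^{s^*}$.*

Section 3 contains the lower bounds. Section 4 constructs the tests and describes the signals they can miss. Sections 5 and 6 deduce the upper bounds. All estimates are made relative to $\bar\rho_\varepsilon$. Part 1 of Theorems 1 and 2 then allows $\bar\rho_\varepsilon$ to be replaced by $\rho^*_\varepsilon$.

## 3 Lower bounds

### 3.1 Idea of lower bounds: random sets of levels

The lower bounds in [8, 16] hide the signal near one of about $L$ levels. We hide it on a random set $S$ of about $\sqrt L$ levels, with a barely detectable component on each. We then build a class whose hardest levels are those in $S$. A statistician who knows the class can pool these levels and gain a factor $|S|^{1/2}\asymp L^{1/4}$ in energy.

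The undetectability of $\sqrt N$ small shifts among $N$ coordinates is classical [1, 2, 4, 7]. We apply it to levels, using Ingster's second moment method [6].

Take a finite set of levels. For each of them fix $\pi_j\in[0,1]$, an integer $k_j\ge1$ and $z_j\in(0,1]$. Generate $v$ as follows.

1. Declare level $j$ *active* with probability $\pi_j$, independently for different $j$. Let $S$ be the set of active levels.
2. Go through the active levels in increasing order. At level $j$ choose a uniformly random $k_j$-subset of a set $F_j$ of positions. The set $F_j$ may depend on the subsets chosen earlier, and must satisfy $|F_j|\ge\max(k_j,2^{j-1})$.
3. Put $\pm z_j$ at the chosen positions, with independent fair signs, and zero elsewhere.

Write $u_j=2^{-j/2}k_jz_j^2$. For a prior with mixture distribution $\bar P$, write $\mathcal D=E_0(d\bar P/dP_0-1)^2$.

**Lemma 3.1.** *For this prior, $1+\mathcal D\le\prod_j\big(1+\pi_j^2(e^{2u_j^2}-1)\big)$.*

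**Proof.** Let $v'$ be an independent copy of $v$, and let $N_j$ count the positions of level $j$ that both copies use. Averaging over the signs gives
$$1+\mathcal D=Ee^{(v,v')}=E\prod_j(\cosh z_j^2)^{N_j}\le E\prod_j(1+z_j^4)^{N_j}.$$
Condition on the earlier levels of both copies, on level $j$ being active in both, and on the support of $v'_j$. A given set of $l$ positions lies in the support of $v_j$ with probability at most $(k_j2^{1-j})^l$. So the conditional mean of the $j$-th factor is at most
$$\sum_l\binom{k_j}l\big(z_j^4k_j2^{1-j}\big)^l\le e^{2u_j^2}.$$
Level $j$ is active in both copies with probability $\pi_j^2$, and otherwise the factor equals $1$. It remains to integrate out the levels from the last to the first. ∎

Put $\delta_0=(1-\alpha-\beta)/3$. If $\mathcal D\le\delta_0^2$, the average second kind error of any $\psi\in\Psi_\alpha$ is at least $\beta+2\delta_0$. Hence *$\psi$ misses some signal in every set of prior probability at least $1-\delta_0$.*

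Multiplying $v$ by $\eta\le1$ multiplies $u_j$ by $\eta^2$. Since $e^{2x}-1\le7x$ on $[0,1]$, we obtain the following.

**Lemma 3.2.** *Suppose $u_j\le1$ and $\sum\pi_j^2u_j^2\le M^2$, and let $0<\eta\le\eta_0(M,\alpha,\beta)$. For every $\psi\in\Psi_\alpha$, every set of prior probability at least $1-\delta_0$ contains a $v$ such that $\psi$ misses $\eta v$.*

### 3.2 Lower bounds for Besov bodies

Both (A) and (B) imply $\delta:=s_-+e_1>0$. The sequences $b_j2^{-je_0}$ and $b_j2^{-je_1}$ start at $1/\varepsilon$. At each step they are multiplied by a factor between $2^{-(s_++e_0)}$ and $2^{-\delta}$. Hence $\mathcal J$ is an interval $[J_0,J_1]$, and
$$J_0\asymp J_1\asymp J_1-J_0\asymp L,\qquad b_{J_0}\asymp2^{J_0e_0},\qquad b_{J_1}\asymp2^{J_1e_1}.\tag{3.1}$$
With $\Delta_j=\min(|j-J_0|,|j-J_1|)$ we also have
$$2^{je_1+\delta\Delta_j}\le b_j\le2^{je_0-\delta\Delta_j},\qquad j\in\mathcal J.\tag{3.2}$$
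Hölder's inequality $\|v_j\|_p\le\|v_j\|_2^{1-\theta}\|v_j\|_q^\theta$ takes the form
$$d_j(v)\le c_j\,\big(\|v_j\|_q/b_j\big)^\theta\,\big(2^{-j/2}\|v_j\|_2^2\big)^\mu.\tag{3.3}$$

**Lemma 3.3.** *Fix $\eta_1\in(0,1]$. Let $\varepsilon$ be small, $j\in\mathcal J$ and $y,u\in[\eta_12^{-\delta\Delta_j},1]$. There are an integer $1\le k\le2^j$ and $z\in(0,1]$ such that*
$$k^{1/q}z\le yb_j,\qquad 2^{-j/2}kz^2\le u,\qquad \varepsilon2^{jr}k^{1/p}z\ge c(\eta_1)\,c_jy^\theta u^\mu,$$
*where $c(\eta_1)>0$.*

**Proof.** Choose real $k,z>0$ that make the first two relations equalities. Then $\varepsilon2^{jr}k^{1/p}z=c_jy^\theta u^\mu$, and $k^{1/2-1/q}=2^{j/4}/Y$ with $Y=yb_ju^{-1/2}$.

By (3.2), $\eta_12^{je_1}\le Y\le\eta_1^{-1}2^{je_0}$. The values $Y=2^{j/(2q)}$ and $Y=2^{j(1/q-1/4)}$ correspond to $k=2^{j/2}$ and $k=2^j$. Therefore $C^{-1}2^{j/2}\le k\le C2^j$ and $z^2\le C$, for some $C=C(\eta_1)\ge1$. Now replace $k$ by $\lfloor k/C\rfloor$ and $z$ by $z/\sqrt C$. ∎

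In the rest of Section 3.2, $F_j$ is the whole level and $(k_j,z_j)$ is given by Lemma 3.3. The factor $\eta$ in Lemma 3.2 is always a constant small enough to bring the signal into the body.

#### 3.2.1 Known body

Take one active level with $y=u=1$. Lemma 3.2 gives
$$\rho^*_\varepsilon(a)\gtrsim\max_{j\in\mathcal J}c_j.\tag{3.4}$$
This is the required bound when $g\le0$.

Let $g>0$, so that $h<\infty$. Write $\bar\rho=\bar\rho_\varepsilon(a)$ and define
$$\gamma_j=(c_j/\bar\rho)^{\nu/2}\ \ (j\in\mathcal J),\qquad\text{so that}\quad\sum\gamma_j^2=1,\quad c_j=\bar\rho\,\gamma_j^{2g-\zeta}.\tag{3.5}$$
Put $A=\max(1,2/t)$ and $G=\{j\in\mathcal J:\gamma_j^A\ge\eta_12^{-\delta\Delta_j}\}$. Summing a geometric series shows that $\sum_G\gamma_j^2\ge1/2$ if $\eta_1$ is a small constant. For $j\in G$, Lemma 3.3 applies whenever $y$ and $u$ are powers of $\gamma_j$ with exponents in $[0,A]$.

*The case $g\ge\mu$.* On $G$ take $\pi_j=1$, $u=\gamma_j$ and $y=\gamma_j^{2/t}$. The sequence of the $y$'s has $l_t$-norm at most $1$, and $\sum u_j^2\le1$. Moreover $d_j(v)\gtrsim\bar\rho\gamma_j^{2/h}$ on $G$, so $d(v)\gtrsim\bar\rho$. Lemma 3.2 gives $\rho^*_\varepsilon(a)\gtrsim\bar\rho$.

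*The case $0<g<\mu$.* Put $M=4\delta_0^{-1/2}$. If $\max\gamma_j\ge1/M$, use (3.4). Otherwise take $\pi_j=M\gamma_j$, $u=1$ and $y=\gamma_j^{1/t}$ on $G$.

The variable $\Sigma=\sum_{j\in S}\gamma_j$ has mean in $[M/2,M]$ and variance at most $M\sum\gamma_j^3\le1$. So $M/4\le\Sigma\le2M$ with probability at least $1-\delta_0$. On this event the active $y$'s have $l_t$-norm at most $(2M)^{1/t}$, and $d(v)\gtrsim\bar\rho\,\Sigma^{1/h}\gtrsim\bar\rho$. Lemma 3.2 again gives $\rho^*_\varepsilon(a)\gtrsim\bar\rho$.

#### 3.2.2 Unknown body

Let $s_-<s^*<s_+$ and $g>0$. Start from the power sequence $2^{js^*}$, for which $c_j=\varepsilon^{1-\theta}$ for all $j$. The middle third of its window contains $N\asymp L$ levels. On these levels take
$$\pi_j=N^{-1/2},\qquad u=1,\qquad y=N^{-1/(2t)}.$$
Lemma 3.3 applies because $\Delta_j\gtrsim L$. We have $\sum\pi_j^2u_j^2\le1$, and $\sqrt N/2\le|S|\le2\sqrt N$ with probability tending to one.

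By Lemma 3.2, every $\psi\in\Psi_\alpha$ misses a signal $\eta v$ that is supported on such a set $S$ and satisfies
$$\big\|(2^{js^*}\|v_j\|_q)_{j\in S}\big\|_t\le2^{1/t}/\varepsilon,\qquad d(v)\gtrsim\varepsilon^{1-\theta}|S|^{1/h}y^\theta\asymp\varepsilon^{1-\theta}L^{g/2}.$$

We now choose the body. With $\tau=\min(s_+-s^*,s^*-s_-)$, put
$$\ell_j=\tau\operatorname{dist}(j,S\cup\{0\}),\qquad a_j=2^{js^*+\ell_j}.\tag{3.6}$$
Then $a\in\mathcal A$. Since $\ell_j=0$ on $S$, we have $\eta v\in B(a)$. For every fixed $x>0$,
$$\sum_j2^{-x\ell_j}\lesssim|S|+1\lesssim\sqrt L.\tag{3.7}$$
For this body $c_j=\varepsilon^{1-\theta}2^{-\theta\ell_j}$, so $\bar\rho_\varepsilon(a)\lesssim\varepsilon^{1-\theta}L^{1/(2\nu)}$. Consequently
$$\rho_\varepsilon(\psi,a)/\bar\rho_\varepsilon(a)\gtrsim L^{(g-1/\nu)/2}=L^{\zeta/4}.$$

### 3.3 Lower bounds for the classes $H^\omega$

As in (3.1), the window is an interval $[J_0,J_1]$, with
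$$\tfrac23L\le J_0<J_1\le4L,\qquad J_1-J_0\asymp L,\qquad \omega_{J_0}\asymp\varepsilon2^{J_0/2},\qquad\omega_{J_1}\asymp\varepsilon2^{J_1/4}.$$
It follows that
$$c_{J_0}^{1/p}\asymp\varepsilon2^{J_0(1/2-1/(2p))},\qquad c_{J_1}^{1/p}\asymp\omega_{J_1}.\tag{3.8}$$
Also $c_{j+1}/c_j\ge2^{\min(1/2,\,5/2-p)}$. In particular,
$$\bar\rho_\varepsilon(\omega)\asymp\omega_{J_1}\quad\text{for }p<5/2.\tag{3.9}$$

Let $\phi$ be a Lipschitz function on $\mathbb R$, vanishing outside $[0,1]$, such that the functions $\phi_{\iota j}(x)=2^{j/2}\phi(2^jx-\iota+1)$ are orthonormal. A dyadic compression of a compactly supported $C^1$ wavelet [3] has this property. We use the signals
$$f=\varepsilon\sum v_{\iota j}\phi_{\iota j},\qquad z_j=\omega_j2^{-j/2}/\varepsilon.$$
Note that $z_j\le1$ on the window. Each chosen position contributes a bump $\pm\omega_j\phi(2^jx-\iota+1)$ on a dyadic cell.

Over a distance $x$, such a bump varies by at most $\mathrm{Lip}(\phi)\,\omega_j\min(1,2^jx)\le\mathrm{Lip}(\phi)\,\omega(x)$. Suppose that the chosen cells do not overlap. Then at most two bumps contribute to any increment of $f$. Hence, for a small constant $\eta$,
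$$\eta f\in H^{\omega'}\quad\text{for every }\omega'\in\Omega\text{ with }\omega'_j=\omega_j\text{ for all }j\in S.\tag{3.10}$$

To keep the cells from overlapping, let $F_j$ consist of the cells of level $j$ that lie in no previously chosen cell. Given numbers $\bar u_j\in[1/L,1]$ on a subset of the window, put $k_j=\lfloor\bar u_j2^{j/2}/(8z_j^2)\rfloor$. Then $u_j\le\bar u_j$, and $k_j\to\infty$ uniformly. Moreover
$$\sum_jk_j2^{-j}\le\frac18\sum_{j\le J_1}\frac{\varepsilon^22^{j/2}}{\omega_j^2}\le\frac18\sum_{j\le J_1}2^{-(J_1-j)/2}<\frac12.$$
So the condition on $F_j$ in Section 3.1 holds. Since the cells do not overlap,
$$\|f\|_p^p=\|\phi\|_p^p\sum_{j\in S}k_j2^{-j}\omega_j^p\asymp\sum_{j\in S}\bar u_jc_j.\tag{3.11}$$

#### 3.3.1 Known modulus

Put $\gamma_j=c_j/\bar\rho_\varepsilon(\omega)^p$ on the window, so that $\sum\gamma_j^2=1$. Take $\pi_j=1$ and $\bar u_j=\gamma_j$ on the levels where $\gamma_j\ge1/L$. The omitted levels contribute at most $4/L$ to $\sum\gamma_j^2$. Lemma 3.2, (3.10) and (3.11) give $\rho^*_\varepsilon(\omega)\gtrsim\bar\rho_\varepsilon(\omega)$.

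#### 3.3.2 Unknown modulus, $p>5/2$

Start from $\omega(x)=x^{\sigma^*}$, for which $c_j=\varepsilon^2$. On the $N\asymp L$ levels of its window take $\pi_j=N^{-1/2}$ and $\bar u_j=1$. By Lemma 3.2 and (3.11), every $\psi\in\Psi_\alpha$ misses some $\eta f$ with $|S|\asymp\sqrt L$ and $\|f\|_p^p\asymp\varepsilon^2\sqrt L$.

Define $\ell_j$ by (3.6) with $\tau=\min(\sigma^*,1-\sigma^*)>0$, and put $\omega'_j=2^{-\sigma^*j-\ell_j}$. This defines $\omega'\in\Omega$, and $\eta f\in H^{\omega'}$ by (3.10). By (3.7),
$$\bar\rho_\varepsilon(\omega')^p\le\varepsilon^2\Big(\sum_j2^{-2(p-2)\ell_j}\Big)^{1/2}\lesssim\varepsilon^2L^{1/4}.$$
Therefore $\rho_\varepsilon(\psi,\omega')/\bar\rho_\varepsilon(\omega')\gtrsim L^{1/(4p)}$.

#### 3.3.3 Unknown modulus, $p\le5/2$

Here we mix orthogonal priors, as in [8, 16]. Put $l=\lceil\frac15\log_2\log L\rceil$ if $p<5/2$, and $l=\lceil\log L\rceil$ if $p=5/2$. For each multiple $b$ of $l+1$ in $[L,2L]$, define $\omega^b$ by
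$$\omega^b_j=\varepsilon2^{b/4}2^{b-j}\ \ (j\ge b-l),\qquad\omega^b_j=2^{-\sigma_bj}\ \ (j\le b-l),\qquad\sigma_b=\frac{L-b/4-l}{b-l}.$$
For small $\varepsilon$ we have $\sigma_b\in[1/5,4/5]$. Thus $\omega^b\in\Omega$. Its window ends at $J_1=b$ and contains $[b-l,b]$.

If $p<5/2$, use all $2^j$ cells of the single level $j=b-l$. Then $u_j^2=2^{5l}\asymp\log L$. By (3.9), $\|f\|_p\asymp2^l\omega^b_b\asymp2^l\bar\rho_\varepsilon(\omega^b)$.

If $p=5/2$, then $c_j$ is constant on $[b-l,b]$ and decays geometrically to the left. So $\bar\rho_\varepsilon(\omega^b)^p\asymp c_b\sqrt l$. Take $\pi_j=\bar u_j=1$ on $[b-l,b]$. Then $\sum u_j^2\lesssim\log L$, and $\|f\|_p^p\asymp c_bl$ by (3.11).

In both cases $\|f\|_p\asymp(\log L)^{1/5}\bar\rho_\varepsilon(\omega^b)$. For a small constant $\eta$, we have $\eta f\in H^{\omega^b}$, and Lemma 3.1 gives $\mathcal D\le\sqrt L$ for the law of $\eta f$.

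Different values of $b$ use disjoint sets of levels, so their likelihood ratios are independent under $P_0$. The uniform mixture over $b$ therefore has $\mathcal D\lesssim l/\sqrt L\to0$. Thus for every $\psi\in\Psi_\alpha$ there is a $b$ with $\rho_\varepsilon(\psi,\omega^b)\gtrsim(\log L)^{1/5}\bar\rho_\varepsilon(\omega^b)$.

### 3.4 A fixed class: proof of Theorem 3

For each small $\varepsilon$, Sections 3.2.2 and 3.3.2 give a signal missed by $\psi'_\varepsilon$. It is supported on a set of levels $S_\varepsilon\subset[cL,CL]$ with $|S_\varepsilon|\asymp\sqrt L$. Take $C$ so large that all windows lie in $[0,CL]$.

Choose $\varepsilon_n\downarrow0$, and put $L_n=\log_2\varepsilon_n^{-1}$, $N_n=\lceil CL_n\rceil$ and $N_0=0$. Let $\varepsilon_n$ decrease so fast that $N_{n-1}\le\sqrt{L_n}<cL_n$ and $\Pi_{\varepsilon_n}/\lambda_{\varepsilon_n}\ge2^n$.

Give the edge $(j-1,j)$ the length $\tau/n$ when $N_{n-1}<j\le N_n$. Let $\ell_j$ be the distance in this metric from $j$ to $\{0\}\cup\bigcup_nS_{\varepsilon_n}$. Define $a$, or $\omega'$, from $\ell_j$ as before.

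The increments of $\ell_j$ are at most $\tau$ in absolute value and tend to zero. So the class is admissible and regularly varying. It contains the missed signal for every $\varepsilon_n$. In place of (3.7) we have $\sum_{j\le N_n}2^{-x\ell_j}\lesssim n\sqrt{L_n}$. Hence the ratio in Theorem 3 at $\varepsilon_n$ is at least a constant times $2^nn^{-C'}$, which tends to infinity. ∎

## 4 Construction of the tests

### 4.1 Test procedure

In the model (1.2) we use Haar coefficients, and treat the mean as a level $j=-1$ with one coordinate. Put $n_j=\max(1,2^j)$ and
$$Z_j(x)=\frac1{\sigma_0\sqrt{n_j}}\sum_\iota\big(\cosh x_{\iota j}-e^{1/2}\big),\qquad\sigma_0^2=\operatorname{Var}(\cosh\xi_{\iota j}).$$
This is the level statistic of [8] with amplitude one. Under $P_0$ the $Z_j$ are independent, with mean $0$ and variance $1$. By Rosenthal's inequality their moments of each order are bounded uniformly in $j$.

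We combine the levels by two kinds of functionals. For a finitely supported sequence $\gamma\ge0$ with $\|\gamma\|_2=1$ and an integer $i\ge1$, put
$$Q_{\gamma,i}(z)=\sum_j\gamma_j\big((z_j+11)_+^i-E_0(Z_j+11)_+^i\big).$$
Let $\Lambda$ be the set of integers in $[\sqrt L,L^2]$. For $b\in\Lambda$ put
$$M_b(z)=\Big(\sum_{i\ge0}2^{-i}\Big(\sum_{j\in\Lambda_{b,i}}z_j\Big)_+^2\Big)^{1/2},\qquad\Lambda_{b,i}=\{j\in\Lambda:\ 2^i\le|j-b|+1<2^{i+1}\}.$$
Let $\gamma^{(i)}$ be the normalized indicator of $\{0\le j\le iL\}$.

The adaptive test $\psi_\varepsilon$ accepts the null hypothesis when all of the following hold:
$$Z_j\le T\sqrt{\log(j+3)}\quad\text{for all }j,\tag{4.1}$$
$$Q_{\gamma^{(i)},i}(Z)\le T_i\quad\text{for all }i\ge1,\tag{4.2}$$
$$M_b(Z)\le T\sqrt{\log L}\quad\text{for all }b\in\Lambda.\tag{4.3}$$

For a known class with window $[J_0,J_1]$ we use another test, $\psi^{\gamma,i}$. With $\Delta_j=\min(|j-J_0|,|j-J_1|)$, it accepts when
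$$Z_j\le T(1+\Delta_j)\ \text{ for all }j,\qquad Q_{\gamma,i}(Z)\le T_i.\tag{4.4}$$

### 4.2 First kind errors

We choose $T$ and $T_i$ so that both tests have level $\alpha'=\min(\alpha,1/8)$ for small $\varepsilon$.

Under $P_0$ the variable $Q_{\gamma,i}(Z)$ is centered, and its variance is bounded by a constant depending only on $i$. Choose $T_i$ so that it is exceeded with probability at most $\alpha'2^{-i-2}$.

By the inequalities of Chebyshev and Berry–Esseen, for $y>0$,
$$P_0(Z_j>y)\le\min\big(y^{-2},\ e^{-y^2/2}+C2^{-j/2}\big).$$
By dominated convergence, the probability that (4.1) fails tends to zero as $T\to\infty$. The first condition in (4.4) fails with probability $O(T^{-2})$.

Finally, the section of the region (4.3) along any coordinate is a half-line, the whole line, or empty. So replacing the $Z_j$, $j\in\Lambda$, one at a time by standard Gaussian variables changes its probability by at most $C\sum_{j\ge\sqrt L}2^{-j/2}=o(1)$.

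For Gaussian variables, $M_b^2$ is at most twice a chi-square variable with at most $2\log_2L+1$ degrees of freedom. Hence $Ee^{M_b^2/8}\le2L$, and (4.3) fails with probability at most $2L^{3-T^2/8}+o(1)$. This tends to zero for $T\ge5$.

### 4.3 Second kind errors

Fix $m\ge2$ and define the *energies* of the levels by
$$w_j=w_j(v)=n_j^{-1/2}\sum_\iota\big(v_{\iota j}^2+|v_{\iota j}|^m\big).$$
The constants in this subsection may also depend on $m$ and $i$.

Each of our tests has an acceptance region $X=\{x:Z(x)\in D\}$. The set $D$ is defined by countably many upper bounds on convex, coordinatewise nondecreasing functions of finitely many variables. This lets us reduce the study of the power to a calculation under $P_0$.

**Lemma 4.1.** *There is $c_0=c_0(m,\beta)>0$ such that, if the test misses $v$, then $P_0(Z+c_0w\in D)>1/4$.*

**Proof.** The set $X$ is a decreasing intersection of convex symmetric cylinder sets. By Prékopa's theorem [14], the Gaussian measure of a translate of a convex set is log-concave in the translation. Thus $P_v(X)$ is log-concave in $v$.

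Take $N\ge1$ with $(5/7)^N\le\beta$, and put $v'=v/N$. Then
$$P_{-v'}(X)=P_{v'}(X)\ge P_0(X)^{1-1/N}P_v(X)^{1/N}>\tfrac78\cdot\tfrac57=\tfrac58.$$
So with probability greater than $1/4$, both $\xi+v'$ and $\xi-v'$ lie in $X$. On this event the average of $Z(\xi+v')$ and $Z(\xi-v')$ lies in $D$.

Now
$$\tfrac12\big(\cosh(x+y)+\cosh(x-y)\big)=\cosh x\cosh y\ge\cosh x+(\cosh y-1),$$
and $\cosh(y/N)-1\ge c(y^2+|y|^m)$ with $c=c(m,N)>0$. Therefore the average dominates $Z(\xi)+c_0w$ coordinatewise, and $Z(\xi)+c_0w\in D$. ∎

A sequence is called *unimodal* if it is nondecreasing up to some index and nonincreasing afterwards.

**Lemma 4.2.** *If $\psi_\varepsilon$ misses $v$, then*
$$w_j\lesssim\sqrt{\log(j+3)}\quad\text{for all }j,\tag{4.5}$$
$$\sum_{0\le j\le iL}\max(w_j,w_j^i)\lesssim\sqrt L\quad\text{for each fixed }i,\tag{4.6}$$
$$\sum_j\gamma_jw_j\lesssim\|\gamma\|_2\sqrt{\log L}\quad\text{for all unimodal }\gamma\ge0\text{ supported in }\Lambda.\tag{4.7}$$
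*If $\psi^{\gamma,i}$ misses $v$, then*
$$w_j\lesssim1+\Delta_j\ \text{ for all }j,\qquad\sum_j\gamma_j\max(w_j,w_j^i)\lesssim1.\tag{4.8}$$

**Proof.** By Lemma 4.1, the event $\{Z+c_0w\in D\}$ meets every event of $P_0$-probability at least $3/4$. Since $P_0(Z_j\ge-10)\ge0.99$, this gives (4.5) and the first part of (4.8).

Put $Y_j=\gamma_j\max(c_0w_j,(c_0w_j)^i)$. For $y\ge1$ and $x\ge0$ we have $(y+x)^i-y^i\ge\max(x,x^i)$. Hence
$$Q_{\gamma,i}(Z+c_0w)\ge Q_{\gamma,i}(Z)+\sum_jY_j\mathbf 1_{\{Z_j\ge-10\}}.$$
By Markov's inequality, the last sum is at least $\frac12\sum Y_j$ with probability at least $0.98$. By Chebyshev's inequality, $Q_{\gamma,i}(Z)\ge-C_i$ with probability at least $0.99$. Thus $\sum Y_j\le2(T_i+C_i)$. This proves (4.6) and the second part of (4.8).

The functional $M_b$ is sublinear, so $c_0M_b(w)\le M_b(Z+c_0w)+M_b(-Z)$. Also $E_0M_b(-Z)^2\lesssim\log L$. It follows that $M_b(w)\lesssim\sqrt{\log L}$ for each $b$.

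Let $\gamma$ be unimodal with mode $b$. Let $\bar\gamma_i$ be its maximum on $\Lambda_{b,i}$, taken to be zero on an empty block. If $i\ge1$ and $\Lambda_{b,i}$ is nonempty, then $\gamma_j\ge\bar\gamma_i$ on at least $2^{i-1}$ points of $\Lambda_{b,i-1}$. Hence $\sum_i2^i\bar\gamma_i^2\le3\|\gamma\|_2^2$. The Cauchy–Schwarz inequality gives $\sum\gamma_jw_j\le\sqrt3\,\|\gamma\|_2M_b(w)$, which proves (4.7). ∎

For small $\varepsilon$, all windows lie in $\Lambda$ and in $[0,iL]$, where $i$ is a large enough constant.

## 5 Upper bounds for Besov bodies

Let $v\in B(a)$. Put $y_j=\|v_j\|_q/b_j$, so that $\|y\|_t\le R$, and write $\bar\rho=\bar\rho_\varepsilon(a)$.

### 5.1 Levels outside the window

**Lemma 5.1.** *For a sufficiently large fixed $m$ there is $\delta_1>0$ such that*
$$d_j(v)\lesssim\bar\rho\,2^{-\delta_1\Delta_j}(1+w_j)^{1/2},\qquad j\notin\mathcal J.$$

**Proof.** At the end of the window where $b_j\asymp2^{j/(2q)}$, we have $c_j\asymp\varepsilon2^{j(r+1/(2p))}$. At the end where $b_j\asymp2^{j(1/q-1/4)}$, we have $c_j\asymp\varepsilon2^{j(r+1/p-1/4)}$. Under (A) these ends are $J_0$ and $J_1$ respectively. Under (B) the order is reversed.

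Under (A), take $m\ge p$. For $j<J_0$ and $j>J_1$ respectively, use
$$d_j(v)\le\big[\varepsilon2^{j(r+1/(2p))}\big]w_j^{1/p},\qquad d_j(v)\le\big[\varepsilon2^{j(r+1/p-1/q)}b_j\big]R.$$

Under (B), define $\vartheta$ by $1/p=\vartheta/q+(1-\vartheta)/m$. Since $\vartheta\to q/p$ as $m\to\infty$, we can fix $m$ so that $\vartheta s_->r+(1-\vartheta)/(2m)$. For $j<J_0$ and $j>J_1$ respectively, use the Hölder bounds
$$d_j(v)\le\big[\varepsilon2^{j(r+1/p-1/4)}\big]w_j^{1/2},\qquad d_j(v)\le\big[\varepsilon2^{j(r+(1-\vartheta)/(2m))}b_j^\vartheta\big]R^\vartheta w_j^{(1-\vartheta)/m}.$$

By (3.1), each bracket, evaluated at the adjacent end $J$ of the window, is of order $c_J\le\bar\rho$. By (A) or (B), it decays geometrically away from the window. ∎

Consequently the levels outside $\mathcal J$ contribute $O(\bar\rho)$ to $d(v)$ under (4.8), and $O(\bar\rho(\log L)^{1/4})$ under (4.5).

### 5.2 Levels inside the window

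Let $d_{\mathcal J}$ be the $l_h$-norm of $(d_j(v))_{j\in\mathcal J}$. By (3.3), $d_j(v)\le c_jy_j^\theta w_j^\mu$.

#### 5.2.1 The case $g>0$

Take $\gamma$ from (3.5), extended by zero. Put $K=\mu/\zeta\ge1$ and fix a large integer $i\ge2K$. We have
$$c_jw_j^\mu=\bar\rho\,(\gamma_j^2)^{g-\zeta}(\gamma_jw_j^K)^\zeta,\qquad\frac1h=\frac\theta t+(g-\zeta)+\zeta.$$
Hölder's inequality therefore gives
$$d_{\mathcal J}\le R^\theta\,\bar\rho\,\Big(\sum_{j\in\mathcal J}\gamma_jw_j^K\Big)^\zeta.\tag{5.1}$$

If $\psi^{\gamma,i}$ misses $v$, the sum in (5.1) is bounded by (4.8). Hence $\rho^*_\varepsilon(a)\lesssim\bar\rho$.

If $\psi_\varepsilon$ misses $v$, then by (4.6) the sum is at most $(\sum_{\mathcal J}w_j^{2K})^{1/2}\lesssim L^{1/4}$. Hence $\rho_\varepsilon(\psi_\varepsilon,a)\lesssim L^{\zeta/4}\bar\rho$.

Suppose in addition that $s^*\notin(s_-,s_+)$, or that $a$ is a power sequence. Then $c_j$ is monotone, so $\gamma$ is unimodal. By (4.5) and (4.7) the sum in (5.1) is $O((\log L)^{K/2})$. Thus $d_{\mathcal J}\lesssim(\log L)^{\mu/2}\bar\rho\le(\log L)^{1/4}\bar\rho$.

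#### 5.2.2 The case $g\le0$

Here $h\theta\ge t$, so $\|(y_j^\theta)\|_h\le R^\theta$ and
$$d_{\mathcal J}\le R^\theta\max_{j\in\mathcal J}c_jw_j^\mu.\tag{5.2}$$
If $\psi_\varepsilon$ misses $v$, then (4.5) and Lemma 5.1 give $d(v)\lesssim(\log L)^{1/4}\max_{\mathcal J}c_j$. By (3.4), this proves part 3 of Theorem 1 and the statement on power sequences in this case.

**A correction to part 1 for $g\le0$.** The bound (5.2) shows that the choice $\nu=\infty$ in Section 2 is too small by up to a power of $\log L$. Even a test that knows $a$ must scan all levels at which $c_j$ is nearly maximal. Part 1 of Theorem 1 holds as stated for $g>0$. For $g\le0$ it must be read with
$$\tilde\rho=\max_{k\ge1}\ c_{(k)}\big(\log(k+1)\big)^{\mu/2}\tag{5.3}$$
in place of $\bar\rho$, where $c_{(1)}\ge c_{(2)}\ge\dots$ is the decreasing rearrangement of $(c_j)_{j\in\mathcal J}$. No other statement uses part 1 with $g\le0$. We now prove that $\rho^*_\varepsilon(a)\asymp\tilde\rho$.

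For the upper bound, accept when the first condition in (4.4) holds and $Z_j\le T\sqrt{\log(k+1)}$ for the level $j\in\mathcal J$ of rank $k$, for every $k$. As in Section 4.2, this test has level $\alpha'$ for large $T$. By Lemma 4.1, a missed signal has $w_j\lesssim1+\Delta_j$ for all $j$, and $w_j\lesssim\sqrt{\log(k+1)}$ at rank $k$. Lemma 5.1 and (5.2) give $d(v)\lesssim\tilde\rho$.

For the lower bound, (3.4) covers bounded $k$, so let $k$ be large. Among the $k$ levels with the largest $c_j$, at least $k/2$ have $\Delta_j\ge k/5$. Put $u=\sqrt{\log k}$ and $y=1$. On these levels $u^{1/2}\le2^{\delta\Delta_j/2}$.

Repeat the proof of Lemma 3.3 with these values. By (3.2), $Y$ now stays inside $[2^{je_1},2^{je_0}]$ with a margin of a factor $2^{\delta\Delta_j/2}$ at both ends. So the real number of positions lies in $[2^{j/2+c\Delta_j},2^j]$ for some $c>0$, and $z_j^2\le u2^{-c\Delta_j}\le1$. After rounding down we obtain a one-level prior with $\|v_j\|_q\le b_j$, $u_j\le u$ and $d(v)\gtrsim c_{(k)}u^\mu$.

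Multiply the signals by a small constant $\eta$ and mix these priors uniformly. By Lemma 3.1 and independence, $\mathcal D\le2k^{2\eta^4-1}\le\delta_0^2$ for large $k$. Hence $\rho^*_\varepsilon(a)\gtrsim\tilde\rho$.

Together with Section 3.2, this proves Theorem 1, with (5.3) in part 1 when $g\le0$. ∎

## 6 Upper bounds for the classes $H^\omega$

The following lemma is a version, for an arbitrary modulus, of the refined Sobolev inequality of Gérard, Meyer and Oru [5]. Its proof is the standard one in which the frequency cut-off depends on the height.

**Lemma 6.1.** *Let $2<p\le m$, $f\in H^\omega$ and $J\in\mathcal J$. Let $w_j$ be the energies of the Haar coefficients of $f/\varepsilon$. Then*
$$\|f\|_p\lesssim c_{J_0}^{1/p}\sum_{j<J_0}2^{-(J_0-j)/4}w_j^{1/p}+\Big(\sum_{J_0\le j<J}c_jw_j\Big)^{1/p}+\omega_J.\tag{6.1}$$

**Proof.** Let $\mathsf E_jf$ be the average of $f$ over the dyadic cells of length $2^{-j}$. Put $f_j=\mathsf E_{j+1}f-\mathsf E_jf$ for $j\ge0$, and $f_{-1}=\mathsf E_0f$. Then
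$$f=\sum_{j<J_0}f_j+F+(f-\mathsf E_Jf),\qquad F=\sum_{J_0\le j<J}f_j.$$
The last term is bounded by $\omega_J$. Also
$$\|f_j\|_p=\varepsilon n_j^{1/2-1/p}\|v_j\|_p\le\varepsilon n_j^{1/2-1/(2p)}w_j^{1/p}.$$
Since $1/2-1/(2p)\ge1/4$, this and (3.8) give the first term of (6.1).

For $y>0$, let $F_y$ be the part of the sum $F$ over the levels with $\omega_j>y$. Then $F-F_y$ is either zero or equal to $\mathsf E_Jf-\mathsf E_if$ for some $i<J$ with $\omega_i\le y$. Hence $|F-F_y|\le y$. By orthogonality,
$$\operatorname{mes}\{|F|>2y\}\le y^{-2}\|F_y\|_2^2=y^{-2}\sum_{J_0\le j<J,\ \omega_j>y}\|f_j\|_2^2.$$
Integrating against $p2^py^{p-1}dy$ gives
$$\|F\|_p^p\le\frac{p2^p}{p-2}\sum_{J_0\le j<J}\omega_j^{p-2}\|f_j\|_2^2.$$
It remains to use $\|f_j\|_2^2\le\varepsilon^22^{j/2}w_j$. ∎

Write $\bar\rho=\bar\rho_\varepsilon(\omega)$. Put $\gamma_j=c_j/\bar\rho^{\,p}$ on the window and $\gamma_j=0$ elsewhere. By (3.8), both $c_{J_0}^{1/p}$ and $\omega_{J_1}$ are $O(\bar\rho)$.

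*Known modulus, $p>2$.* If $\psi^{\gamma,1}$ misses $f$, then (4.8) and (6.1) with $J=J_1$ give $\|f\|_p\lesssim\bar\rho$.

*Unknown modulus, $p\ge5/2$.* Suppose that $\psi_\varepsilon$ misses $f$, and take $J=J_1$. By (4.5), the first term of (6.1) is $O((\log L)^{1/(2p)}\bar\rho)$. By (4.6) with $i=4$,
$$\sum_{j\in\mathcal J}\gamma_jw_j\le\Big(\sum_{j\in\mathcal J}w_j^2\Big)^{1/2}\lesssim L^{1/4}.$$
Hence $\|f\|_p\lesssim L^{1/(4p)}\bar\rho$.

If $c_j$ is monotone, (4.7) improves this to $\|f\|_p\lesssim(\log L)^{1/(2p)}\bar\rho$. This applies to every Hölder class. For $p=5/2$ it applies to every $\omega\in\Omega$, because $c_{j+1}\ge c_j$, and the exponent is then $1/5$.

*Unknown modulus, $2<p<5/2$.* Take $l=\lceil\frac15\log_2\log L\rceil$ and $J=J_1-l$. Here $c_{j+1}/c_j\ge2^{5/2-p}>1$. So by (4.5) the first two terms of (6.1) are at most a constant times
$$\big(c_J\sqrt{\log L}\big)^{1/p}\le\big(c_{J_1}2^{-l(5/2-p)}2^{5l/2}\big)^{1/p}\asymp2^l\omega_{J_1}.$$
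The third term is at most $2^l\omega_{J_1}$. By (3.9), $\|f\|_p\lesssim(\log L)^{1/5}\bar\rho$.

*The case $1\le p\le2$.* We have $\|f\|_p\le\|f\|_{9/4}$. By (3.9), $\bar\rho$ has the same order for $p$ as for $9/4$. So the bounds for both the known and the unknown modulus follow from the case $p=9/4$.

Together with Section 3.3, this proves Theorem 2. ∎

## References

[1]. Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). *On combinatorial testing problems.* Ann. Statist., 38, 3063–3092.

[2]. Baraud, Y. (2002). *Non-asymptotic minimax rates of testing in signal detection.* Bernoulli, 8, 577–606.

[3]. Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[4]. Donoho, D. and Jin, J. (2004). *Higher criticism for detecting sparse heterogeneous mixtures.* Ann. Statist., 32, 962–994.

[5]. Gérard, P., Meyer, Y. and Oru, F. (1997). *Inégalités de Sobolev précisées.* Séminaire Équations aux Dérivées Partielles 1996–1997, École Polytechnique.

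[6]. Ingster, Yu. I. (1993). *Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III.* Math. Methods Statist., 2, 85–114, 171–189, 249–268.

[7]. Ingster, Yu. I. (1997). *Some problems of hypothesis testing leading to infinitely divisible distributions.* Math. Methods Statist., 6, 47–69.

[8]. Ingster, Yu. I. (1998). *Adaptation in minimax nonparametric hypothesis testing for ellipsoids and Besov bodies.* Preprint, Weierstrass Institute, Berlin.

[9]. Ingster, Yu. I. and Suslina, I. A. (2000). *Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies.* ESAIM Probab. Statist., 4, 53–135.

[10]. Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[11]. Ji, P. and Nussbaum, M. (2017). *Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing.* Electron. J. Statist., 11, 4515–4562.

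[12]. Kotekal, S. and Gao, C. (2023). *Minimax signal detection in sparse additive models.* arXiv:2304.09398.

[13]. Marteau, C. and Mathé, P. (2013). *General regularization schemes for signal detection in inverse problems.* arXiv:1304.0943.

[14]. Prékopa, A. (1973). *On logarithmic concave measures and functions.* Acta Sci. Math. (Szeged), 34, 335–343.

[15]. Schluttenhofer, S. and Johannes, J. (2020). *Adaptive minimax testing in inverse Gaussian sequence space models.* arXiv:2002.07623.

[16]. Spokoiny, V. G. (1996). *Adaptive hypothesis testing using wavelets.* Ann. Statist., 24, 2477–2498.

[17]. Spokoiny, V. G. (1996). *Adaptive and spatially adaptive testing of nonparametric hypothesis.* Technical Report 234, Weierstrass Institute, Berlin.
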